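\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\va}{{\bf a}}
\newcommand{\vc}{{\bf c}}
\newcommand{\ve}{{\bf e}}
\newcommand{\vf}{{\bf f}}
\newcommand{\vg}{{\bf g}}
\newcommand{\vk}{{\bf k}}
\newcommand{\vr}{{\bf r}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{A Moving Bump at High Order:\\
Sharp Limits of the Perturbative Approach to Tracking\\
in Continuous Attractor Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fung, Wong and Wu described tracking in a continuous attractor neural network by a hierarchy of equations for Hermite modes, and proposed that any accuracy can be reached by raising its order $n$. We determine how much can be gained in this way, for the one-dimensional Gaussian network and odd $n$. For every fixed stimulus strength, the largest speed at which the hierarchy has a steady tracking state diverges like $\sqrt n$, with an explicit constant. We then let a fixed, sufficiently weak stimulus jump by $L\to\infty$ interaction ranges, and measure the time until the center of mass comes within a large fixed distance of it. This time is $\exp[(\Lambda+o(1))L^2]$, with $\Lambda=1/6$ in the network and $\Lambda=1/8$ at first order. The best value attainable with orders $n\equiv1\pmod 4$, even when $n$ is chosen according to $L$, is exactly $\Lambda=(\ln3)/8$. Orders $n\equiv3\pmod4$, outside a narrow window near $L^2/4$, predict a time that is either at most logarithmic or infinite. Redefining the bump position repairs the method. The order needed to recover the reaction time then has a sharp threshold at $0.2992\ldots L^2$.
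\end{abstract}

\section{Introduction}

A neural population can represent a direction or a location by a bump of activity, and can update the representation by moving the bump. Continuous attractor neural networks (CANNs) are the standard model of this process (Amari 1977; Ben-Yishai, Bar-Or, and Sompolinsky 1995; Zhang 1996). Their equations are nonlinear and infinite-dimensional, so most quantitative predictions are drawn from reductions to a few variables.

Wu, Hamaguchi, and Amari (2008) kept only the position of the bump. Fung, Wong, and Wu (2008, 2010) extended this to a hierarchy; we refer to their 2010 paper as FWW. They linearize the recurrent input about a bump placed at the center of mass of the state, and keep the Hermite modes $0,\ldots,n$. They applied the method to the maximum trackable speed and to the reaction time after a jump of the stimulus, found close agreement with simulations at $n=5$, and proposed that higher orders give arbitrary accuracy. Hermite projections have since been used for networks with synaptic depression and adaptation (Fung, Wong, Wang, and Wu 2010; Fung and Amari 2015; Li, Chu, and Wu 2024).

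We know of no analysis of this hierarchy for large $n$. Avitabile (2021) proved convergence of projection methods for neural fields, but on finite time intervals, in a fixed frame and without linearization. It is also well understood that $n$ Hermite functions resolve a region whose size is of order $\sqrt n$ (see Hu and Yu 2024). FWW themselves observed small discrepancies due to the linearization. For a stimulus of strength $\alpha$, one would therefore expect high orders to be correct up to a relative error of order $\alpha$.

This expectation fails for both tracking tasks. For the one-dimensional Gaussian network and odd orders, our contributions are the following.
1) For every fixed $\alpha>0$, the largest speed of steady tracking at order $n$ diverges like $\sqrt n$, and we find the constant.
2) For small fixed $\alpha$ and a large fixed arrival threshold, we find how far the predicted reaction time for a long jump $L$ can be improved. Over all orders $n\equiv1\pmod4$, the coefficient of $L^2$ in its logarithm can be raised from $0.125$ to $(\ln3)/8=0.137\ldots$ and no further, while the network has $1/6=0.166\ldots$. The other odd orders, outside a narrow window, give times that are at most logarithmic or are infinite.
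3) In the same setting, a different definition of the bump position brings the relative error down to $O(\alpha)$, and we find the sharp number of modes that this requires.

Some of the ingredients are classical. Projection on the left null vector is the usual way to obtain a first-order drift (Burak and Fiete 2012; Kilpatrick and Ermentrout 2013). The freedom to fix a moving frame by a phase condition is basic to the freezing method (Beyn and Th\"ummler 2004). The constant in the third result comes from Szeg\H{o}'s (1924) study of the truncated exponential series.

Section~2 sets up the network and the hierarchy. Section~3 computes the drift at each order. Section~4 states the limits of the hierarchy, and Section~5 gives the repair. Section~6 discusses the scope of the results. The proofs are in the appendices.

\section{The Network and Its Perturbation Hierarchy}

We measure time in units of the synaptic time constant, length in units of the interaction range, and the synaptic input $U$ in units of the height of the free bump. Put $G_y(x)=e^{-(x-y)^2/4}$. Without noise, the network of FWW is
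\begin{equation}
\begin{split}
\partial_tU(x)&=-U(x)+\frac1{B\sqrt\pi}\int e^{-(x-x')^2/2}U(x')^2dx'+\alpha G_{z_0(t)}(x),\\
B&=\frac{1-b}2+\frac{1+b}{2\sqrt{2\pi}}\int U^2dx .
\end{split}
\label{net}
\end{equation}
Here $z_0$ is the stimulus position, and $b=\sqrt{1-k/k_c}\in(0,1)$ encodes the inhibition strength $k$. When $\alpha=0$, every $G_z$ is stationary.

\subsection*{The Equations of Order $n$}

Throughout, $n=2m+1$ is odd. The state is expanded in the oscillator functions centered at a position $z(t)$, with coefficient vector $\vc=\ve_0+\va\in\mathbb R^{n+1}$. Here $\ve_0,\ldots,\ve_n$ is the standard basis, and $\ve_0$ represents $G_z$. With the lag $s=z_0-z$, the master equations of FWW read
\begin{align}
\dot\va&=(F-1)\va+\dot z\,D(\ve_0+\va)+\alpha\vg(s),\label{modes}\\
M\dot z&=2a_1+\varphi(s),\qquad M=\ip\omega\vc,\qquad \varphi(s)=\alpha\ip\xi{\vg(s)}.\label{vel}
\end{align}
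The matrices and the input are
\[
F_{i,i+2r}=\frac{(-1)^r2^{1-i-3r}}{r!}\sqrt{\frac{(i+2r)!}{i!}},\qquad
D_{j-1,j}=-D_{j,j-1}=\frac{\sqrt j}2,\qquad
g_j(s)=\frac{(s/2)^je^{-s^2/8}}{\sqrt{j!}},
\]
except that $F_{00}=1-b$. All other matrix entries vanish. The vectors $\omega$ and $\xi$ measure the mass and the first moment. Their nonzero entries are
\[
\omega_{2r}=\frac{\sqrt{(2r)!}}{2^rr!},\qquad \xi_{2r+1}=2\sqrt{2r+1}\,\omega_{2r}.
\]
It follows that
\begin{equation}
\varphi(s)=\alpha s\Pi(s),\qquad
\Pi(s)=\ip\omega{\vg(s)}=e^{-s^2/8}\sum_{r=0}^m\frac{(s^2/8)^r}{r!}.
\label{Pi}
\end{equation}
Thus $\Pi(s)$ is the fraction of the stimulus mass that the retained modes register. For large $n$ it falls from $1$ to $0$ near
\[
R=2\sqrt n .
\]

Equations (\ref{modes}) and (\ref{vel}) preserve the center-of-mass condition $\ip\xi\va=0$ (Appendix~A). The equation for $a_n$ can therefore be replaced by that condition, which is how FWW write the case $n=5$.

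\subsection*{The Two Tracking Tasks}

For a moving stimulus $z_0=vt$, a \emph{steady tracking state} is a solution of (\ref{modes}) and (\ref{vel}) with constant $\va$ and $s$, $\ip\xi\va=0$ and $M\ne0$. Let $v_n$ be the supremum of the speeds at which one exists.

For an abrupt change, the system rests with the stimulus at $0$, and the stimulus jumps to $L$ at time $0$. The hierarchy starts from $z=0$ and $\va=(\alpha/b)\ve_0$. The network starts from its stationary bump $(1+O(\alpha))G_0$. The \emph{reaction time} is the first time at which the center of mass is within a threshold distance $\theta$ of $L$, and is infinite if there is no such time. We denote it by $T_n$ for the hierarchy and by $T_{\rm net}$ for the network.

Unless stated otherwise, the constants $C$ and those implied by $O(\cdot)$ and $\asymp$ depend only on $b$.

\section{The Drift at Order $n$}

Let $\psi$ have the entries $\psi_{2r+1}=(-3)^{-r}\xi_{2r+1}$ and $\psi_{2r}=0$. Then $F^T\psi=\psi$ at every order (Appendix~A). Projecting (\ref{modes}) on $\psi$ gives the exact identity
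\begin{equation}
\frac d{dt}\ip\psi\va+\bigl(1+\ip{D\psi}\va\bigr)\dot z=\alpha h_n(s),\qquad
h_n(s)=se^{-s^2/8}\sum_{r=0}^m\frac{(-s^2/24)^r}{r!}.
\label{drift}
\end{equation}
A small, slowly varying distortion therefore suggests the drift $\dot z\approx\alpha h_n(s)$. For $n=1$ this is the weak input law of FWW. As $n\to\infty$, $h_n=\ip\psi\vg$ tends to $se^{-s^2/6}$, uniformly in $s$, because $\psi$ is square summable and $\|\vg\|\le1$.

Reaction times depend on the relative error of the drift. Differentiating $e^x\sum_{r\le m}(-x)^r/r!$ shows that
\begin{equation}
h_n(s)=se^{-s^2/6}\bigl[1+(-1)^mJ_m(s^2/24)\bigr],\qquad
J_m(x)=\frac1{m!}\int_0^xt^me^tdt .
\label{J}
\end{equation}
The ratio of $J_m(x)$ to $x^me^x/m!$ lies between $x/(m+1+x)$ and $1$. The lower bound follows from $(t^{m+1}e^t)'\le(m+1+x)t^me^t$ for $t\le x$. By Stirling's formula, for $s\ge2$ and $n\le s^2$,
\begin{equation}
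\ln J_m(s^2/24)=\Bigl[\frac16-\Lambda\Bigl(\frac n{s^2}\Bigr)\Bigr]s^2+O(\ln s),\qquad
\Lambda(\nu)=\frac18+\frac\nu2\ln\frac{12\nu}e .
\label{Lambda}
\end{equation}
The function $\Lambda$ is convex, and
\[
\Lambda(0)=\frac18,\qquad \min\Lambda=\Lambda\Bigl(\frac1{12}\Bigr)=\frac1{12},\qquad
\Lambda\Bigl(\frac14\Bigr)=\frac{\ln3}8,\qquad \Lambda(\nu_*)=\frac16 .
\]
Here $\nu_*=1/(12x_*)=0.2992\ldots$, where $x_*=0.2784\ldots$ is Szeg\H{o}'s constant, the root of $xe^{1+x}=1$.

Since $1/4<\nu_*$, the term $J_m$ dominates in (\ref{J}) whenever $s\ge R$ and $s$ exceeds an absolute constant. In that range
\begin{equation}
(-1)^mh_n(s)\asymp H_n(s):=se^{-s^2/8}\frac{(s^2/24)^m}{m!},
\label{H}
\end{equation}
and $H_n$ is decreasing. The hierarchy thus registers a stimulus at distance $s$ once $n>s^2/4$, but it needs $n>\nu_*s^2$ to compute the pull of that stimulus correctly.

\section{Tracking Dynamics at High Order}

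Registering a distant stimulus turns out to be harmful. In terms of $\vc$, Eq.~(\ref{modes}) is
\begin{equation}
\dot\vc=-\vc+\dot zD\vc+F\vc+b\ve_0+\alpha\vg(s).
\label{ceq}
\end{equation}
The linearization has left a source $b\ve_0$, which creates activity at the center of mass whether or not any is present there. A stimulus at distance $s$ shifts the center of mass by an amount of order $\alpha s$. When this shift is large, the source leaves the bump. The old activity then decays, and the center of mass moves on toward the stimulus. The two theorems below make this mechanism quantitative.

\subsection{Tracking a Moving Stimulus}

\begin{theorem}\label{speed}
Fix $b\in(0,1)$ and any $\alpha>0$. Let $u_*$ be the unique positive root of
\[
\frac{u\cosh u-\sinh u}{\cosh u-1}=\frac b\alpha .
\]
As $n\to\infty$ through odd values,
\[
v_n=(1+o(1))\,\frac{2\sqrt n}{u_*}.
\]
\end{theorem}

The proof is in Appendix~B. For small $\alpha$, the constant $2/u_*$ is close to $2\alpha/(b+\alpha)$. The maximum speed $2\alpha/\sqrt e$ that FWW found for weak inputs is therefore the first of a sequence of estimates that has no finite limit.

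\subsection{Tracking an Abrupt Change}

We first record the behavior of the network, as a benchmark. The first-order drift $\alpha se^{-s^2/6}$ remains valid even when it is far smaller than $\alpha^2$ (Appendix~D), and this gives the following.

\begin{proposition}\label{truth}
Fix $b\in(0,1)$, $0<\alpha\le\alpha_0(b)$ and $\theta\ge\theta_0(\alpha,b)$. For all sufficiently large $L$,
\[
T_{\rm net}=(1+O(\alpha))\,\frac3{\alpha L^2}\,e^{L^2/6}.
\]
\end{proposition}

Here and below, $\alpha_0(b)>0$ is sufficiently small and $\theta_0(\alpha,b)$ is sufficiently large. Our main result describes the predictions of the hierarchy.

\begin{theorem}\label{jump}
Fix $b\in(0,1)$, $0<\alpha\le\alpha_0(b)$ and $\theta\ge\theta_0(\alpha,b)$. The following hold for all sufficiently large $L$, uniformly in the odd order $n$.
\begin{itemize}
\item[(a)] If $2\sqrt n\ge L$, then $T_n\le C\alpha^{-1}\ln L$.
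\item[(b)] If $2\sqrt n\le L-\ln L$ and $n\equiv3\pmod4$, then $T_n=\infty$ and $z(t)\to-\infty$.
\item[(c)] If $2\sqrt n\le L-\ln L$ and $n\equiv1\pmod4$, then $\ln T_n=\Lambda(n/L^2)L^2+O(L)$.
\item[(d)] Over all orders $n\equiv1\pmod4$,
\[
\sup_n\ \ln T_n=\frac{\ln3}8L^2+O(L\ln L).
\]
\end{itemize}
\end{theorem}

The proof is in Appendix~C. Follow the orders $1,5,9,\ldots$ for a given long jump. The exponent starts at $1/8$ and first gets worse, reaching $1/12$ at $n\approx L^2/12$. It then rises toward the correct value $1/6$, which it would reach at $n\approx\nu_*L^2$. But at $n\approx L^2/4$ the stimulus enters the center of mass, and the exponent drops from $(\ln3)/8$ to $0$. Every one of these orders underestimates the reaction time by a factor of at least $e^{0.029L^2}$.

\section{A Repaired Hierarchy}

We keep the linearized equations (\ref{modes}), but define the position by $\ip\psi\va=0$ instead of $\ip\xi\va=0$. By (\ref{drift}), this replaces (\ref{vel}) with
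\begin{equation}
\dot z=\frac{\alpha h_n(s)}{1+\ip{D\psi}\va}.
\label{newvel}
\end{equation}
The initial state is unchanged. Let $T_n^*$ be the first time at which $s=\theta$ after a jump.

\begin{theorem}\label{repair}
Fix $b\in(0,1)$ and $0<\alpha\le\alpha_0(b)$. For every odd $n$ and every piecewise continuous stimulus path, the repaired hierarchy satisfies $\dot z=(1+O(\alpha))\alpha h_n(s)$ for all time. If $\theta\ge\theta_0(\alpha,b)$ and $\epsilon>0$ are fixed, there is $\epsilon'>0$ such that the following hold for all sufficiently large $L$.
\begin{itemize}
\item[(a)] If $n\ge(\nu_*+\epsilon)L^2$, then $T_n^*=(1+O(\alpha))T_{\rm net}$.
\item[(b)] If $n\le(\nu_*-\epsilon)L^2$, then $T_n^*\le e^{-\epsilon'L^2}T_{\rm net}$ for $n\equiv1\pmod4$, and $T_n^*=\infty$ for $n\equiv3\pmod4$.
\end{itemize}
\end{theorem}

The proof is in Appendix~E. The divergence of the speed also disappears. The repaired bump never moves faster than $(1+O(\alpha))\alpha\max|h_n|$, and $\max|h_n|\to\sqrt{3/e}$.

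\section{Discussion and Conclusions}

Two orders govern a jump of size $L$. About $0.2993L^2$ modes are needed to compute the pull of the stimulus, while $0.25L^2$ modes are enough for the stimulus to detach the center of mass from the bump. Because the second number is the smaller, the hierarchy breaks down before it becomes accurate. Theorem~\ref{repair} shows that linearization alone is not responsible. The failure comes from linearizing about the center of mass.

These results are asymptotic. They do not conflict with the simulations of FWW, which have $n\le10$ and jumps of at most $2\pi$ in our units.

Several cases are not covered. We have not treated even orders, noise or two dimensions. Theorem~\ref{speed} concerns the existence of steady states and makes no claim about their stability. Theorem~\ref{jump} uses a threshold that is large, though independent of $L$, whereas FWW use a small one; the final approach of the hierarchy to the stimulus is not analyzed. Finally, we leave open the orders $n\equiv3\pmod4$ with $L-\ln L<2\sqrt n<L$, across which the prediction switches from an infinite time to one that is at most logarithmic.

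\section*{Appendix A: Estimates Uniform in the Order}

\subsection*{A.1 Identities}

For a power series $f$, write $f(y)e^{y^2/8}=\sum_jf_jy^j$, and let $[f]$ be the sequence with entries $2^j\sqrt{j!}\,f_j$. Then $\omega$, $\xi$ and $\psi$ are the truncations of $[1]$, $[y]$ and $[ye^{-y^2/6}]$. Let $D_\infty$ be the untruncated version of $D$. It represents $\partial_x$, so $e^{yD_\infty}$ is a translation. Comparing coefficients gives
\begin{equation}
D_\infty[f]=[f'],\qquad
F^T[f]=\bigl[e^{-y^2/8}\bigl(2f(y/2)-(1+b)f(0)\bigr)\bigr].
\label{ident}
\end{equation}
The second identity survives truncation because $F$ is upper triangular. The first survives when $[f]_{n+1}=0$. Hence $F^T\psi=\psi$, $F^T\xi=2\ve_1$ and, as $n$ is odd, $D\xi=\omega$. Equation (\ref{modes}) now gives
\begin{equation}
\frac d{dt}\ip\xi\va=-\ip\xi\va+2a_1+\varphi(s)-M\dot z ,
\label{constraint}
\end{equation}
so (\ref{vel}) preserves $\ip\xi\va=0$. We also have $F\ve_1=\ve_1$, $D\ve_0=-\ve_1/2$, and
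\begin{equation}
D\omega=-\tfrac12\sqrt n\,\omega_{n-1}\ve_n,\qquad
D\vg+\vg'=-\tfrac12\sqrt{n+1}\,g_{n+1}\ve_n .
\label{edge}
\end{equation}

\subsection*{A.2 Weighted Norms}

We use exponential weights in the manner of Combes and Thomas (1973). Let $W$ be diagonal, with $w_0=1$ and $\ln(w_j/w_{j-1})=\operatorname{arcsinh}j^{-1/2}$. Then $w_j\asymp e^{2\sqrt j}$. Put $\|\vf\|_\pm=\|W^{\pm1}\vf\|$, where $\|\cdot\|$ is the Euclidean norm. For $j\ge1$,
\[
\|F\ve_j\|^2=4^{1-j}\sum_r\binom j{2r}\binom{2r}r4^{-r}\le2^{1-j}.
\]
Together with $\omega_j\le C(1+j)^{-1/4}$, this gives
\begin{equation}
\begin{gathered}
\|F\vf\|_+\le C\|\vf\|_-,\qquad \|D\vf\|_-\le C\|\vf\|,\\
\|\psi\|_++\|D\psi\|_++\|\omega\|_-\le C,\qquad \|\omega\|\le Cn^{1/4}.
\end{gathered}
\label{norms}
\end{equation}

\begin{lemma}\label{linear}
(i) The matrix $e^{yD}$ is orthogonal, and for $y\ge0$,
\[
|\ip\omega{e^{yD}\vf-\vf}|+\|e^{yD}\vf-e^{yD_\infty}\vf\|\le C\sqrt n\,e^{y-R}\|\vf\|_+ .
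\]
(ii) Let $E$ be $F-\ve_1\ve_1^T$ or $F-\frac12\ve_1\psi^T$. There are $\gamma,\bar v>0$, depending only on $b$, such that if $|v(t)|\le\bar v$, the propagator of $\dot\vf=(E-1+v(t)D)\vf$ from $t'$ to $t$ is bounded by $Ce^{-\gamma(t-t')}$ in each of the three norms.
\end{lemma}

\begin{proof}
(i) $D$ is antisymmetric. The symmetric part of $W^{\pm1}DW^{\mp1}$ has entries $\mp\frac12$ next to the diagonal and zeros elsewhere, so its norm is at most $1$. Hence $\|e^{yD}\vf\|_+\le e^y\|\vf\|_+$, and the last entry of $e^{yD}\vf$ is at most $Ce^{y-R}\|\vf\|_+$ in absolute value. Both $D\omega$ and $D_\infty-D$ act only through this entry, with coefficients at most $\sqrt n$. Integration in $y$ and Duhamel's formula give the bound.

(ii) Conjugate by $1$, $W$ or $W^{-1}$. The matrix $E$ remains upper triangular, with diagonal entries at most $\lambda=\max(1-b,1/2)$, and it is a truncation of a fixed Hilbert--Schmidt matrix. Conjugate further by ${\rm diag}(\delta^{(j_0-j)_+})$. This increases no entry of $E$ in absolute value, and multiplies the off-diagonal entries of the rows $i<j_0$ by at most $\delta$. Taking $j_0$ large and then $\delta$ small makes the off-diagonal part smaller than $(1-\lambda)/2$ in norm. Only a fixed number of entries of $D$ have changed, so its symmetric part remains bounded uniformly in $n$. For small $\bar v$, the symmetric part of the conjugated generator is thus at most $-(1-\lambda)/4$.
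\end{proof}

We shall also use $\kappa(y)=\|W^{-1}e^{yD_\infty}W^{-1}\|\le1$, with untruncated $W$. Translations tend weakly to zero and $W^{-1}$ is compact, so $\kappa(y)\to0$ as $y\to\infty$.

\subsection*{A.3 The Input}

We have $\|\vg\|\le1$ and $\|\vg'\|\le1/2$. On $s>0$, $\ln g_j$ has second derivative at most $-1/4$ and peaks at $2\sqrt j$. Therefore
\begin{equation}
|g_j(s)|\le e^{-(|s|-2\sqrt j)^2/8}.
\label{gj}
\end{equation}
In particular $\int\|\vg(s)\|_-ds\le C$, and $\|\vg(s)\|_-\to0$ as $s\to\infty$, uniformly in $n$.

\begin{lemma}\label{visible}
For $s\ge0$ and $\Delta=(s-R)_+$,
\[
C^{-1}e^{-\Delta^2}\le\Pi(s)\le e^{-\Delta^2/8},\qquad
-\frac{\Pi'(s)}{\Pi(s)}\ge\frac\Delta4,\qquad
\|\vg(s)\|\le C(1+\Delta)\Pi(s).
\]
\end{lemma}

\begin{proof}
The function $\chi=-\Pi'$ is proportional to $s^ne^{-s^2/8}$, and $\chi(R)\asymp1$ by Stirling's formula. For $s\ge R$, the quantity $-\chi'/\chi=s/4-n/s$ lies in $[\Delta/4,\Delta/2]$. Hence $\chi(s)\ge C^{-1}e^{-\Delta^2/4}$ and
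\[
\frac{\chi(s)}{C(1+\Delta)}\le\Pi(s)=\int_s^\infty\chi\le\frac{4\chi(s)}\Delta .
\]
These give the lower bound on $\Pi$ and the bound on $\Pi'/\Pi$. Integrating the latter gives the upper bound on $\Pi$. Next,
\[
-\frac d{ds}\|\vg\|^2=\frac s2e^{-s^2/4}\frac{(s^2/4)^n}{n!}\asymp\frac sR\chi(s)^2,
\]
so $\|\vg(s)\|^2\le C\chi(s)^2\int_0^\infty(1+\Delta+t)e^{-\Delta t/2-t^2/4}dt\le C\chi(s)^2$. This proves the last bound. For $s\le R$, all the claims follow from $\Pi'\le0$ and $\Pi(R)\ge1/C$.
\end{proof}

\section*{Appendix B: The Maximum Speed}

Put $R_1=2\sqrt{n+1}$, $u=R_1/v$ and $\sigma=s/R_1$. In this appendix constants may depend on $\alpha$, and $o(1)$ refers to $n\to\infty$, uniformly in $s\in\mathbb R$ and $0<u\le u_*+1$.

\subsection*{B.1 The Steady Profile}

By (\ref{ceq}), a steady state satisfies
\begin{equation}
(1-vD)\vc=F\vc+b\ve_0+\alpha\vg(s).
\label{steady}
\end{equation}
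Since $D$ is antisymmetric,
\[
\|(1+vD)^{-1}\ve_j\|^2=\ip{\ve_j}{(1-v^2D^2)^{-1}\ve_j}
=\int_0^\infty e^{-t}\ip{\ve_j}{e^{tvD}\ve_j}\,dt,
\]
and this is at most $1$ and nonincreasing in $v$. For fixed $v$ and $j$, Lemma~\ref{linear}(i) bounds its limit as $n\to\infty$ by $w_j^2\int e^{-t}\kappa(vt)dt$. It therefore tends to $0$ when $n$ and $v$ both tend to infinity. Summing over $j$ with the weights $w_j^{-2}$ gives $\|W^{-1}(1-vD)^{-1}\|=o(1)$. By (\ref{norms}), Eq.~(\ref{steady}) has a unique solution, continuous in $s$, and
\begin{equation}
\|\vc\|_-+\|F\vc\|_+=o(1).
\label{small}
\end{equation}

\subsection*{B.2 The Center-of-Mass Condition}

Define
\[
\Gamma=\frac{[\cosh(y/v)]_{n+1}}{[1]_{n+1}}
=\sum_{r=0}^{m+1}\frac{u^{2r}}{(2r)!}\,\frac{(m+1)!}{(m+1-r)!\,(m+1)^r}.
\]
Then $\Gamma-1=(1+o(1))(\cosh u-1)$. The function $f(y)=y-v+(v/\Gamma)e^{-y/v}$ satisfies $f+vf'=y$ and $[f]_{n+1}=0$. By (\ref{ident}), its truncated vector solves $(1+vD)[f]=\xi$. Moreover, $f(y)$ is a positive multiple of $\Xi(y/R_1)$, where
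\[
\Xi(\sigma)=u\sigma-1+\frac{e^{-u\sigma}-1+u\sigma}{\Gamma-1}.
\]
Pairing (\ref{steady}) with $[f]$ shows that $\ip\xi\vc=0$ is equivalent to
\begin{equation}
\ip{[\Xi(y/R_1)]}{F\vc+b\ve_0+\alpha\vg(s)}=0 .
\label{cond}
\end{equation}

The $j$th Taylor coefficient of $\Xi$ is at most $C^{j+1}/j!$ in absolute value. The nonzero entries of the truncated vector $[(y/R_1)^j]$ have indices $j+2r\le n$ and equal $(2/R_1)^j\sqrt{(j+2r)!/(2r)!}\,\omega_{2r}\le1$. Thus $[\Xi(y/R_1)]$ has bounded entries, and the term $F\vc$ contributes $o(1)$ to (\ref{cond}). The term $b\ve_0$ contributes $-b$.

For the last term, let $N$ be a Poisson variable with mean $s^2/8=(m+1)\sigma^2$. Then
\begin{equation}
\ip{[(y/R_1)^j]}{\vg(s)}=\sigma^j\Pr\{N\le(n-j)/2\}.
\label{poisson}
\end{equation}
This is at most $1$ in absolute value. For $|\sigma|>1$, use $\sigma^{2i}\Pr\{N=r\}\le\Pr\{N=r+i\}$, valid for $r+i\le m+1$, with $i=\lceil j/2\rceil$. Let $\bar\sigma$ be the point of $[-1,1]$ nearest to $\sigma$. For fixed $j$, (\ref{poisson}) equals $\bar\sigma^j\Pi(s)+o(1)$. Indeed, the probability is at most $\Pi(s)$ and differs from it by $O(j/\sqrt m)$, while $|\sigma^j-\bar\sigma^j|\Pi(s)=o(1)$ by Lemma~\ref{visible}. Summing over $j$ turns (\ref{cond}) into
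\begin{equation}
-b+\alpha\Pi(s)\,\Xi_u(\bar\sigma)+o(1)=0,
\label{limit}
\end{equation}
where $\Xi_u$ is $\Xi$ with $\Gamma$ replaced by $\cosh u$.

The function $\Xi_u$ is convex, with $\Xi_u(0)=-1$ and
\[
\Xi_u(1)=-\Xi_u(-1)=\frac{u\cosh u-\sinh u}{\cosh u-1}.
\]
The last expression has derivative $\sinh u\,(\sinh u-u)/(\cosh u-1)^2>0$, and increases from $0$ to $\infty$. So $u_*$ is well defined, and for $u\le u_*-\epsilon$ Eq.~(\ref{limit}) has no solution when $n$ is large.

For $u=u_*+\epsilon$, choose $0<\sigma_0<\sigma_1<1$ with $\Xi_u(\sigma_0)<0$ and $\alpha\Xi_u(\sigma_1)>b$. On $[\sigma_0,\sigma_1]$ we have $\Pi\to1$, so (\ref{cond}) has a root there. At this root, (\ref{constraint}) and (\ref{small}) give $Mv=2a_1+\varphi(s)>0$. It is therefore a steady tracking state. This proves Theorem~\ref{speed}. \qed

\section*{Appendix C: The Reaction Time of the Hierarchy}

Put $\eta=\sqrt\alpha$, which is small. In this appendix $o(1)$ refers to $\theta\to\infty$ with $\alpha$ fixed, uniformly in $n$, $L$ and time. We follow the solution only while $s\ge\theta$. Lemma~\ref{visible} has two consequences.

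\begin{itemize}
\item[(V1)] Fix $K$. If $s\ge\theta$ and $\varphi(s)\le K$, then $\Pi(s)\le K/(\alpha s)$. Hence $\Delta\to\infty$ and $\varphi'/\varphi\to-\infty$ as $\theta\to\infty$, uniformly over such points. In particular these points form a half-line. On it, $n^{1/4}\|\vg(s)\|\le Cs^{1/2}\Pi(s)^{3/4}=o(1)$.
\item[(V2)] If $\varphi(s_0)\ge\eta$ for some $s_0\ge\theta$, then $(s_0-R)_+\le\sqrt{8\ln s_0}$. Hence $n\to\infty$ as $\theta\to\infty$, and $s_0\le R+C\sqrt{\ln n}$.
\end{itemize}

\subsection*{C.1 The Slow Phase}

\begin{lemma}\label{slow}
As long as $s\ge\theta$ and $\varphi(s)\le\eta$ have held since time $0$, the solution exists and
\begin{equation}
\va=\va'+\va'',\qquad \|\va'\|_+\le C\eta,\qquad n^{1/4}\|\va''\|=o(1).
\label{split}
\end{equation}
For any times $t_1\le t_2$ in this phase, with $I=\alpha\int_{t_1}^{t_2}|h_n(s)|\,dt$,
\begin{equation}
\Bigl|\,(z+2a_1)\big|_{t_1}^{t_2}-\alpha\int_{t_1}^{t_2}h_n(s)\,dt\Bigr|\le C\eta^2+\frac I2 .
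\label{creep}
\end{equation}
\end{lemma}

\begin{proof}
With $E=F-\ve_1\ve_1^T$, Eq.~(\ref{modes}) is
\[
\dot\va=(E-1+\dot zD)\va-\tfrac12(\dot z-2a_1)\ve_1+\alpha\vg(s).
\]
As long as $|a_1|,|M-1|\le\sqrt\eta$, Eq.~(\ref{vel}) gives $|\dot z-2a_1|\le C\eta$ and $|\dot z|\le\bar v$. Let $\va''$ be the response to $\alpha\vg$, and let $\va'$ be the rest. Lemma~\ref{linear}(ii) and (V1) give (\ref{split}). By (\ref{norms}), $a_1$, $M-1$ and $\dot z$ are then $O(\eta)$. This improves the assumed bounds, so they persist.

Now take $E=F-\frac12\ve_1\psi^T$. The projection $P=1-\frac12\ve_1\psi^T$ annihilates $\ve_1$ and satisfies $PF=EP$. Write
\[
\va=\tfrac12p\,\ve_1+\alpha\vk(s)+\vr,\qquad p=\ip\psi\va,\qquad \vk=(1-E)^{-1}P\vg .
\]
Then $\|\vk\|_-$, $\|\vk'\|_-$ and $\int\|\vk\|_-ds$ are bounded, and
\[
\dot\vr=(E-1)\vr+\dot z\,\bigl(PD\va+\alpha\vk'(s)\bigr).
\]
Put $\rho=\|\vr\|_-$. The forcing is at most $C\eta|\dot z|$ in this norm, and $\rho(0)\le C\eta^2$. Lemma~\ref{linear}(ii) gives $\rho\le C\eta^2$. From here on, time integrals run from $t_1$ to $t_2$. With $\mathcal E=\int\dot z^2$, the same lemma and Young's inequality give $\int\rho^2\le C\eta^4+C\eta^2\mathcal E$. Hence
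\begin{equation}
\int\rho|\dot z|\le C\eta^3+C\eta\mathcal E .
\label{cross}
\end{equation}

Let $\beta(s)=1+\alpha\ip{D\psi}{\vk(s)}$. By parity $\ip{D\psi}{\ve_1}=0$, so (\ref{drift}) and (\ref{vel}) become
\begin{align}
\dot p+\beta(s)\dot z&=\alpha h_n(s)+O(\rho|\dot z|),\label{one}\\
M\dot z&=p+\varphi(s)+2\alpha k_1(s)+O(\rho).\label{two}
\end{align}
Multiplying (\ref{two}) by $\beta\dot z$ and using (\ref{one}), we get
\[
M\beta\dot z^2=-p\dot p+\alpha ph_n+(\varphi+2\alpha k_1)\beta\dot z+O(\rho|\dot z|).
\]
The third term on the right is a function of $s$ times $\dot s$. Its integral is $O(\eta)$, since $\varphi'\le-\varphi$ on the half-line where $\varphi\le\eta$. Also $p=O(\eta)$. Thus $\mathcal E\le C\eta(1+I+\mathcal E)$, and so $\mathcal E\le C\eta(1+I)$. By (\ref{cross}), $\int\rho|\dot z|\le C\eta^2(1+I)$. Finally integrate (\ref{one}), using $p=2a_1+O(\eta^2)$ and $\int\beta\dot z=z(t_2)-z(t_1)+O(\alpha)$.
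\end{proof}

\subsection*{C.2 The Fast Phase}

\begin{lemma}\label{fast}
Suppose that at time $t_0$ the lag is $s_0>\theta$, that $\varphi(s_0)\ge\eta$ and $2a_1\ge-2\eta/3$, and that (\ref{split}) holds. Then $s$ reaches $\theta$ within a further time $C\alpha^{-1}\ln s_0$.
\end{lemma}

\begin{proof}
By (V1), $\varphi\ge\eta$ on $[\theta,s_0]$. Choose $C_1\ge3$, depending only on $b$, with $|2a_1(t_0)|\le(C_1-2)\eta$. We show that the inequalities
\begin{equation}
b/2\le M\le2,\qquad \varphi(s)/4\le M\dot z\le C_1\varphi(s)
\label{boot}
\end{equation}
persist until $s=\theta$. They are strict at $t_0$. Assume that they hold up to some time, so that $\varphi/8\le\dot z\le C\alpha s$.

\emph{Step 1: travel times.} For fixed $K$, (V1) shows that the part of $[\theta,s_0]$ where $\varphi\le K$ is empty or an interval of length $o(1)$ ending at $s_0$. It is crossed in time $o(1)$. Elsewhere the speed is at least $K/8$. As $K$ is arbitrary, any fixed distance is covered in time $o(1)$.

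Put $R_-=R-n^{1/8}$. By Lemma~\ref{visible} and (V2), the input received while $s\ge R_-$ satisfies
\begin{equation}
\int_{s\ge R_-}\alpha\|\vg(s)\|\,dt\le C\int_{R_-\le s\le s_0}\frac{1+\Delta}s\,ds
\le Cn^{-3/8}\sqrt{\ln n}.
\label{early}
\end{equation}
For $t'\le t$, write $y=s(t')-s(t)$ and $S(t,t')=e^{-(t-t')}e^{yD}$. If $y\ge R_-$, then $s(t')\ge R_-$ and $s(t)\le2n^{1/8}$. Since $\dot z\le C\alpha s$ and $\alpha$ is small, this forces $t-t'\ge2\ln n$.

\emph{Step 2: transport.} Use Lemma~\ref{linear}(i) when $y\le R_-$. When $y\ge R_-$, use $e^{-(t-t')/2}\le1/n$ and $\|\omega\|\le Cn^{1/4}$. In both cases
\begin{align}
\|S(t,t')\vf\|_-&\le e^{-(t-t')/2}\bigl(\kappa(y)+o(1)\bigr)\|\vf\|_+,\label{Sloc}\\
\ip\omega{S(t,t')\vf}&=e^{-(t-t')}\ip\omega\vf+o(1)\,e^{-(t-t')/2}\|\vf\|_+ .\label{Smass}
\end{align}
If $s(t')\le R_-$, then (\ref{edge}), (\ref{gj}) and Duhamel's formula give
\[
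\|e^{yD}\vg(s(t'))-\vg(s(t))\|\le Cn\exp(-n^{1/4}/8).
\]
Combining this with (\ref{early}), we obtain, for some $\vartheta(t)\in[0,1]$,
\begin{equation}
n^{1/4}\Bigl\|\int_{t_0}^tS(t,t')\,\alpha\vg(s(t'))\,dt'-\alpha\vartheta(t)\vg(s(t))\Bigr\|=o(1).
\label{Sstim}
\end{equation}

\emph{Step 3: closing the bounds.} By (\ref{ceq}),
\begin{equation}
\vc(t)=S(t,t_0)\vc(t_0)+\int_{t_0}^tS(t,t')\bigl[F\vc+b\ve_0+\alpha\vg\bigr](t')\,dt' .
\label{duh}
\end{equation}
Let $\ell=\|\vc\|_-$. Step~1 and $\kappa(y)\to0$ give $\int e^{-(t-t')/2}\kappa(y)\,dt'=o(1)$. Hence (\ref{norms}), (\ref{split}), (\ref{Sloc}) and (\ref{Sstim}) give
\[
\ell(t)\le2\kappa\bigl(s_0-s(t)\bigr)+o(1)\Bigl(1+\sup_{[t_0,t]}\ell\Bigr).
\]
So $\ell\le3$. Using Step~1 again, $\int_{t_0}^te^{-(t-t')}\ell(t')\,dt'=o(1)$. Pair (\ref{duh}) with $\omega$, and use (\ref{Smass}), (\ref{Sstim}) and $|\ip\omega{F\vc}|\le C\ell$. This yields
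\[
M(t)=e^{-(t-t_0)}M(t_0)+b\bigl(1-e^{-(t-t_0)}\bigr)+O(\alpha)+o(1).
\]
As $M(t_0)=1+O(\eta)$, the first pair of inequalities in (\ref{boot}) is strict.

For the second pair, $|a_1|\le w_1\ell<8$. Where $\varphi\ge32$, we therefore have $|2a_1|\le\varphi/2$. Where $\varphi\le32$, the distance and the time since $t_0$ are both $o(1)$, by Step~1. Since $|\dot a_1|\le C(1+\dot z)$, we have $a_1=a_1(t_0)+o(1)$ there. In both cases (\ref{vel}) makes the second pair strict.

Thus (\ref{boot}) persists. With $M$ bounded below and $\dot z$ bounded, the solution cannot blow up. Finally, $\Pi\ge1/C$ for $s\le R$, so the travel time is at most
\[
8\int_\theta^{s_0}\frac{ds}{\varphi(s)}\le\frac C\alpha\ln s_0+\frac8\eta\sqrt{8\ln s_0}\le\frac{C}\alpha\ln s_0 .\qedhere
\]
\end{proof}

\subsection*{C.3 Proof of Theorem~\ref{jump}}

If $\varphi(L)\ge\eta$, Lemma~\ref{fast} applies at time $0$ and gives $T_n\le C\alpha^{-1}\ln L$. This includes the case $R\ge L$, where $\varphi(L)\ge\alpha L/C$. Part (a) follows.

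Suppose that $\varphi(L)<\eta$. Let $t_*\le\infty$ be the first time at which $\varphi(s)=\eta$ or $s=\theta$. Before $t_*$ we have $s>R$ by (V1), so (\ref{H}) applies. With $I(t)=\alpha\int_0^t|h_n(s)|\,dt'$, Eq.~(\ref{creep}) gives
\begin{equation}
\tfrac12I(t)-1\le(-1)^mz(t)\le\tfrac32I(t)+1 .
\label{sandwich}
\end{equation}
If $R\le L-\ln L$ and $L$ is large, Lemma~\ref{visible} gives $\varphi(L-4)<\eta$. In that case the slow phase cannot end before $z$ reaches $4$.

Let $m$ be odd and $R\le L-\ln L$. By (\ref{sandwich}) we have $z\le1$, so $t_*=\infty$. If $I$ were bounded, then $z$ would be bounded and $|h_n(s)|$ would be bounded below, which is impossible. Hence $z\to-\infty$. This proves (b).

Let $m$ be even. Then $-1\le z\le L$ before $t_*$, and (\ref{sandwich}) and (\ref{H}) give
\[
t_*\le\frac{CL}{\alpha H_n(L+1)}.
\]
If $s(t_*)>\theta$, we check that Lemma~\ref{fast} applies at $t_*$. Let $t_1$ be the first time at which $\varphi(s)\ge\eta/2$. Either $t_1=0$ and $a_1(t_1)=0$, or $\dot z(t_1)\ge0$ and (\ref{vel}) gives $2a_1(t_1)\ge-\eta/2$. By (V1), $z(t_*)-z(t_1)=o(1)$. Since $h_n>0$, Eq.~(\ref{creep}) gives
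\[
2a_1(t_*)\ge-\eta/2-C\eta^2-o(1)\ge-2\eta/3,
\]
as required. Thus $T_n\le t_*+C\alpha^{-1}\ln L$.

For $n\le L^2/4$, Stirling's formula gives $-\ln H_n(L+O(1))=\Lambda(n/L^2)L^2+O(L)$. We have therefore shown that
\[
\ln T_n\le\Lambda(n/L^2)L^2+O(L)
\]
for every $n\equiv1\pmod4$ with $R\le L$. If $R\le L-\ln L$, then $I\ge2$ when $z$ first reaches $4$. Hence $T_n\ge1/(C\alpha H_n(L-4))$, which completes (c).

The maximum of the convex function $\Lambda$ on $[0,1/4]$ is $(\ln3)/8$. Together with (a), this gives the upper bound in (d). For the lower bound, apply (c) to the largest order that it allows, which is $L^2/4-O(L\ln L)$. \qed

\section*{Appendix D: The Reaction Time of the Network}

Put $K(y)=e^{-y^2/8}$. Since $G_yG_{y'}=K(y-y')G^2_{(y+y')/2}$, the solution of (\ref{net}) is $U=\int G_y\,\mu_t(dy)$, where for every test function $f$
\begin{equation}
\frac d{dt}\int f\,d\mu=-\int f\,d\mu
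+\frac1B\iint f\Bigl(\frac{y+y'}2\Bigr)K(y-y')\,d\mu\,d\mu+\alpha f(L),
\label{lift}
\end{equation}
and $B=\frac{1-b}2+\frac{1+b}2\iint K(y-y')\,d\mu\,d\mu$. Picard iteration gives a positive solution supported in $[0,L]$. Its mass is bounded, because the quadratic term has mass at most $2$.

Measure $y$ from a moving origin $\zeta(t)$, and set
\[
s=L-\zeta,\quad \varepsilon=e^{-s^2/6},\quad X_j=\int y^je^{-y^2/6}d\mu,\quad
q=\frac{X_2}{s^2\varepsilon},\quad Y_\beta=\int e^{-\beta y}d\mu .
\]
Choose $\zeta$ so that $\zeta(0)=0$ and $X_1=0$. The implicit function theorem allows this while $X_0>X_2/3$. We show that the inequalities
\begin{equation}
q\le5\alpha,\qquad |X_0-1|\le\sqrt\alpha,\qquad Y_s\le e^{2s^2/3}
\label{hyp}
\end{equation}
persist while $s\ge\theta/2$. They are strict at time $0$. We take $\theta$ so large that $s^3\varepsilon\le\alpha^2$ throughout.

Assume (\ref{hyp}). The region $|y|>s$ then has mass at most $\varepsilon^2$. The contribution of $|y|\le s$ to $X_j$ is at most $qs^j\varepsilon$ in absolute value for $j\ge2$, and is $O(\varepsilon^2)$ for $j=1$. Let $Q_j$ be the double integral in (\ref{lift}) for $f=y^je^{-y^2/6}$. We use
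\[
e^{-(y+y')^2/24}K(y-y')=e^{-y^2/6}e^{-y'^2/6}\sum_{i\ge0}\frac{(yy')^i}{6^i\,i!}
\]
on $|y|,|y'|\le s$. Up to errors $O(\varepsilon^2)$, this gives
\[
|Q_0-X_0^2|\le q^2\varepsilon,\qquad |Q_1|\le q^2s\varepsilon,\qquad
Q_2\le\tfrac12X_0X_2+q^2s^2\varepsilon .
\]
Expanding $e^{y^2/6}$ in the same way shows that the mass of $\mu$ is $X_0+O(\alpha)$. The integral $\iint K\,d\mu\,d\mu$ lies between $Q_0$ and the square of the mass, so it equals $X_0^2+O(\alpha)$.

The moments obey
\[
\dot X_j=-X_j+Q_j/B+\alpha s^j\varepsilon-\dot\zeta\,(jX_{j-1}-X_{j+1}/3).
\]
For $j=0$ this is
\[
\dot X_0=-X_0+\frac{2X_0^2}{1-b+(1+b)X_0^2}+O(\alpha).
\]
Without the error term, the right side vanishes at $1$ with slope $-b$. Hence $X_0=1+O(\alpha)$. For $j=1$ we then get
\begin{equation}
\dot\zeta=(1+O(\alpha))\,\alpha se^{-s^2/6}.
\label{law}
\end{equation}
In particular $s^2\varepsilon$ increases with time. The case $j=2$ now gives $\dot q\le-q/3+4\alpha/3$, so $q\le4\alpha$.

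It remains to improve the bound on $Y_s$. Fix a time $t$. By (\ref{law}), $\dot\zeta\le1/(4s(t))$ on $[0,t]$. For $0<\beta\le2s(t)$, on that interval,
\[
\dot Y_\beta\le-\tfrac12Y_\beta+\alpha+C\iint e^{-\beta(y+y')/2}K(y-y')\,d\mu\,d\mu .
\]
For $\beta=1$ the double integral is at most
\[
\iint e^{-y}K(y-y')\,d\mu\,d\mu\le C+\mu\{|y'|>1\}\,Y_1,
\]
and $\mu\{|y'|>1\}\le q+\varepsilon^2$. Hence $Y_1\le C$. For general $\beta$, the double integral is at most $Y_{\beta/2}^2$, so $\sup Y_\beta\le C(1+\sup Y_{\beta/2}^2)$. By induction, $Y_\beta\le e^{C\beta}$ for the powers of two up to $2s(t)$. H\"older's inequality gives $Y_s\le e^{Cs}$. All of (\ref{hyp}) is therefore strict, and (\ref{law}) holds until $s=\theta/2$.

Finally, the moment bounds and $Y_1\le C$ give $\int y\,d\mu=O(\alpha s+1)$. The distance from the center of mass to $L$ thus lies between $s/2$ and $2s$. So $T_{\rm net}$ lies between the times at which $s=2\theta$ and $s=\theta/2$. For any fixed positive lower limit,
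\begin{equation}
\int^Ls^{-1}e^{s^2/6}ds\sim3L^{-2}e^{L^2/6}\qquad(L\to\infty).
\label{laplace}
\end{equation}
Integrating (\ref{law}) proves Proposition~\ref{truth}. \qed

\section*{Appendix E: The Repaired Hierarchy}

By (\ref{drift}) and (\ref{newvel}), $\ip\psi\va$ keeps its initial value $0$. Hence $F\va=E\va$ for $E=F-\frac12\ve_1\psi^T$. As long as $\|\va\|\le\sqrt\alpha$, we have $|\dot z|\le C\alpha$, and Lemma~\ref{linear}(ii) applied to (\ref{modes}) gives $\|\va\|\le C\alpha$. This bound therefore holds for all time, which proves the drift law. After a jump,
\[
T_n^*=(1+O(\alpha))\int_\theta^L\frac{ds}{\alpha h_n(s)}
\]
if $h_n>0$ on $[\theta,L]$. If $h_n(L)<0$, then $T_n^*=\infty$.

Suppose that $n\ge(\nu_*+\epsilon)L^2$. The function $J_m(x)$ increases with $x$, and decreases with $m$ once $m\ge x$. By (\ref{Lambda}), $J_m(s^2/24)\to0$ as $L\to\infty$, uniformly in such $n$ and in $s\le L$. Equations (\ref{J}) and (\ref{laplace}) and Proposition~\ref{truth} give (a).

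Suppose that $n\le(\nu_*-\epsilon)L^2$. By (\ref{Lambda}), there is $\delta>0$, depending on $\epsilon$, such that $J_m(s^2/24)\ge e^{\delta L^2}$ for $(1-\delta)L\le s\le L$. If $m$ is odd, then $h_n(L)<0$. If $m$ is even, then $1/h_n\le e^{(1/6-\delta)L^2}$ on that interval, and $1/h_n\le e^{(1-\delta)^2L^2/6}$ on the rest of $[\theta,L]$. This gives (b). \qed

\section*{References}
\begingroup
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Amari, S. (1977). Dynamics of pattern formation in lateral-inhibition type neural fields. \emph{Biological Cybernetics} 27, 77--87.

Avitabile, D. (2021). Projection methods for neural field equations. arXiv:2112.03244.

Ben-Yishai, R., R. L. Bar-Or, and H. Sompolinsky (1995). Theory of orientation tuning in visual cortex. \emph{Proc. Natl. Acad. Sci. USA} 92, 3844--3848.

Beyn, W.-J. and V. Th\"ummler (2004). Freezing solutions of equivariant evolution equations. \emph{SIAM J. Appl. Dyn. Syst.} 3, 85--116.

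Burak, Y. and I. R. Fiete (2012). Fundamental limits on persistent activity in networks of noisy neurons. \emph{Proc. Natl. Acad. Sci. USA} 109, 17645--17650.

Combes, J. M. and L. Thomas (1973). Asymptotic behaviour of eigenfunctions for multiparticle Schr\"odinger operators. \emph{Commun. Math. Phys.} 34, 251--270.

Fung, C. C. A. and S. Amari (2015). Spontaneous motion on two-dimensional continuous attractors. arXiv:1502.00127.

Fung, C. C. A., K. Y. M. Wong, H. Wang, and S. Wu (2010). Attractor dynamics with synaptic depression. arXiv:1009.2290.

Fung, C. C. A., K. Y. M. Wong, and S. Wu (2008). Dynamics of neural networks with continuous attractors. \emph{EPL} 84, 18002.

Fung, C. C. A., K. Y. M. Wong, and S. Wu (2010). A moving bump in a continuous manifold: a comprehensive study of the tracking dynamics of continuous attractor neural networks. \emph{Neural Computation} 22, 752--792. arXiv:0808.2341.

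Hu, H. and H. Yu (2024). Scaling optimized Hermite approximation methods. arXiv:2412.08044.

Kilpatrick, Z. P. and B. Ermentrout (2013). Wandering bumps in stochastic neural fields. \emph{SIAM J. Appl. Dyn. Syst.} 12, 61--94.

Li, Y., T. Chu, and S. Wu (2024). Dynamics of adaptive continuous attractor neural networks. arXiv:2410.06517.

Szeg\H{o}, G. (1924). \"Uber eine Eigenschaft der Exponentialreihe. \emph{Sitzungsber. Berl. Math. Ges.} 23, 50--64.

Wu, S., K. Hamaguchi, and S. Amari (2008). Dynamics and computation of continuous attractors. \emph{Neural Computation} 20, 994--1025.

Zhang, K. (1996). Representation of spatial orientation by the intrinsic dynamics of the head-direction cell ensemble: a theory. \emph{J. Neurosci.} 16, 2112--2126.
\endgroup

\end{document}
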